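# The Price of Cancellation: Symmetric Norm Distances and Regression between Frequency Vectors on Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Wei, and Zhou estimate any symmetric norm $\ell$ of a frequency vector on a sliding window in roughly $\mathrm{mmc}(\ell)^2$ bits. They also study regression, but in a model where whole rows arrive and the condition number $\kappa$ costs only a factor $\log\kappa$. We ask what happens when the vectors being compared or regressed are themselves frequency vectors of the window.

We answer this question for every symmetric norm. Let $\phi(k)$ be the norm of a vector of $k$ ones. For constant accuracy and a constant number of vectors, the space complexity of both distance estimation and regression is, up to polylogarithmic factors,
$$\Gamma_\ell(\kappa)=\max_{1\le k\le j\le n}\ \frac jk\cdot\min\left\{\frac{\kappa\phi(k)}{\phi(j)},\ \left(\frac{\kappa\phi(k)}{\phi(j)}\right)^2\right\}.$$
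Thus the dependence on $\kappa$ is always between linear and quadratic. For $L_p$ with $\kappa\le n^{1/p}$, the bound is $\kappa^p$ when $p\le2$ and $\kappa^2n^{1-2/p}$ when $p\ge 2$. The upper bound is attained by one universal sketch. For the lower bound, we show that a symbol planted in a random stream stays hidden even from an observer who is given the multiset of all other symbols in the window.

## 1 Introduction

A common use of norm sketches is to compare data sets, such as the traffic at two routers. On an ordinary stream, a linear sketch estimates $\ell(f-g)$ as cheaply as it estimates $\ell(f)$. Błasiok et al. [BBC+17] determined this cost for the following class of norms.

**Definition 1.1 (Symmetric norm).** A norm $\ell$ on $\mathbb R^n$ is *symmetric* if permuting the coordinates of a vector or changing their signs does not change its norm. We normalize $\ell(e_1)=1$ and write $\phi(k)=\ell(e_1+\dots+e_k)$.

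The cost is $\mathrm{mmc}(\ell)^2$ up to $\mathrm{poly}(1/\epsilon,\log n)$ factors. The *maximum modulus of concentration* $\mathrm{mmc}(\ell)$ is the largest ratio, over $j\le n$, between the maximum and the median of $\ell$ on the Euclidean unit sphere of $\mathbb R^j$.

**Sliding window model.** In this model only the last $W$ updates count. Braverman, Wei, and Zhou [BWZ21] showed that the same space still gives a $(1+\epsilon)$-approximation to the norm of one frequency vector. They also considered Orlicz norm regression. There each row of the matrix arrives at once, and their bound grows logarithmically with the condition number.

Neither result allows one frequency vector to be subtracted from another. Some restriction is needed for that, since even a sum of $\pm1$ values needs linear space to approximate on a window [DGIM02]. The condition number limits how much cancellation can occur, so we ask:

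> *For a given symmetric norm and condition number, how much space is needed to compare frequency vectors on a sliding window, or to regress one on the others?*

**Problem statement.** The stream consists of $m$ updates $(i,c)\in[n]\times[d]$. The entry $A_{ic}$ counts the copies of $(i,c)$ among the last $W$ updates, so the columns $a_1,\dots,a_d$ of $A$ are frequency vectors. For $x\in\mathbb R^d$, let
$$\mu_\ell(x)=\sum_{c=1}^d|x_c|\,\ell(a_c).$$
We say that $A$ has *$\ell$-condition number* at most $\kappa$ if $\mu_\ell(x)\le\kappa\,\ell(Ax)$ for all $x$. For $L_2$ and $A$ of full column rank, this number is at most $\sqrt d$ times the usual condition number. We consider two problems, whose promises concern the window at query time.

- **$\kappa$-distance.** There are two columns $f,g$ with $\ell(f)+\ell(g)\le\kappa\,\ell(f-g)$. Estimate $\ell(f-g)$.
- **$\kappa$-regression.** There is one more frequency vector $b$, and $[A\ b]$ has $\ell$-condition number at most $\kappa$. Find $x$ that approximately minimizes $\ell(Ax-b)$.

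The first problem is the same as norm estimation under signed updates. For $L_p$, its promise is the bounded deletion property of Jayaram and Woodruff [JW18], up to a factor of two.

### 1.1 Our Results

Throughout, $h(u)=\min\{u,u^2\}$, a form of the Huber function.

**Definition 1.2 (Modulus of cancellation).** For $\kappa\ge1$, let
$$\Gamma_\ell(\kappa)=\max_{1\le k\le j\le n}\frac jk\,h\!\left(\frac{\kappa\phi(k)}{\phi(j)}\right).$$

**Theorem 1.3.** *Let $\ell$ be any symmetric norm.*

1. *There is a sliding window algorithm that $(1+\epsilon)$-approximates $\kappa$-distance with high probability using $\Gamma_\ell(\kappa)\cdot\mathrm{poly}(1/\epsilon,\log n)$ bits.*
2. *For every $\kappa\ge1000$ there is a window length $W=O(n(\kappa+\log n))$ for which approximating $\kappa$-distance within a factor $2$, with probability $2/3$, requires $\Omega(\Gamma_\ell(\kappa)/\log n)$ bits.*

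Figure 1 evaluates the bound for standard norms. In general, $\Gamma_\ell(1)$ equals $\mathrm{mmc}(\ell)^2$ up to a logarithmic factor (Lemma A.1), and $\kappa\,\Gamma_\ell(1)\le\Gamma_\ell(\kappa)\le\kappa^2\,\Gamma_\ell(1)$. So cancellation separates sliding windows from ordinary streams for every symmetric norm.

| Norm | Without expiration [BBC+17] | Sliding window | Reference |
|---|---|---|---|
| Symmetric norm $\ell$ | $\mathrm{mmc}(\ell)^2$ | $\Gamma_\ell(\kappa)$ | Theorem 1.3 |
| $L_p$, $1\le p\le2$ | $1$ | $\min\{\kappa^p,\ \kappa n^{1-1/p}\}$ | Corollary 5.1 |
| $L_p$, $2\le p\le\infty$ | $n^{1-2/p}$ | $\min\{\kappa^2n^{1-2/p},\ \kappa n^{1-1/p}\}$ | Corollary 5.1 |
| Top-$k$ | $n/k$ | $\kappa n/k$ | Corollary 5.2 |
| $k$-support | $1$ | $\min\{\kappa^2,\ \kappa\sqrt k\}$ | Corollary 5.3 |

*Figure 1: Space complexity of $\kappa$-distance for constant $\epsilon$. Every entry is tight up to polylogarithmic factors.*

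The upper bound comes from a universal sketch that needs no promise.

**Theorem 1.4.** *Given $\epsilon\in(0,1)$ and an integer $S\ge1$, there is a sliding window algorithm that uses $O(d^2S\epsilon^{-2}\log^9n)$ bits and assigns a vector $\hat y(x)\in\mathbb R^n$ to each $x\in\mathbb R^d$. With high probability,*
$$\bigl|\ell(\hat y(x))-\ell(Ax)\bigr|\le\epsilon\,\ell(Ax)+\frac{\mu_\ell(x)}{\kappa}$$
*holds simultaneously for all $x$, all symmetric norms $\ell$, and all $\kappa\ge1$ with $\Gamma_\ell(\kappa)\le S$.*

The standard methods do not reach these bounds. Consider $L_p$ with $p>2$ and $\kappa\le n^{1/p}$. A window can have $\kappa^p$ consecutive pieces, each with a $1/\kappa$ fraction of its norm. A smooth histogram [BO07] stores a linear sketch for every piece and uses about $\kappa^pn^{1-2/p}$ bits. In the other direction, encoding a bit in each piece and invoking the streaming lower bound gives only $\kappa^p+n^{1-2/p}$. For $p=4$ and $\kappa=n^{1/8}$, these bounds are $n$ and $n^{1/2}$, while the answer is $n^{3/4}$.

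Our algorithm keeps a CountSketch [CCF04] in which each counter has its own timestamps. Recording approximate counter histories is the idea behind the persistent sketches of Wei et al. [WLY+15]. We show that the number of timestamps needed for precision $\theta$ is controlled by $\sum_ih(f_i/\theta)$. After subsampling in the manner of Indyk and Woodruff [IW05], this sum is controlled by $\Gamma_\ell$.

The main difficulty is the lower bound. In the *needle problem* [AMOP08, LZ23, BGL+24], one symbol is planted $R$ times among $N$ random symbols, and detecting it takes about $N/R^2$ bits. To satisfy our promise and leave a visible needle, we must cancel all the other symbols in the window. The final player therefore has to know their multiset. Without expiration this makes the problem easy, because the player can subtract the multiset from a linear sketch. We prove that the $N/R^2$ bound survives when the window starts at a random position. The key step shows that an algorithm with little memory cannot tell a symbol withheld from the multiset from a symbol that has just expired.

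**Related work.** Krauthgamer and Reitblat [KR19] gave a $(2+\epsilon)$-approximation for symmetric norms on windows. For $L_p$ norms and heavy hitters, sharper and often tight bounds appear in [BGL+18, WZ21, FSW25]. These results concern a single nonnegative vector. Jayaram and Woodruff [JW18] study bounded deletions without expiration, where the deletion parameter enters only logarithmically. We know of no earlier characterization that combines expiration with bounded cancellation, even for $L_p$.

**Symmetric norm regression.** The same quantity governs regression. The lower bound holds even when the algorithm reports only a solution and not its cost.

**Theorem 1.5.** *Let $\ell$ be any symmetric norm.*

1. *There is a sliding window algorithm that finds a $(1+\epsilon)$-approximate solution to $\kappa$-regression with high probability using $d^2\,\Gamma_\ell(\kappa)\cdot\mathrm{poly}(1/\epsilon,\log n)$ bits.*
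2. *For every $\kappa\ge1000$ there is $W=O(n(\kappa+\log n))$ for which finding a $2$-approximate solution with probability $2/3$ requires $\Omega(\Gamma_\ell(\kappa)/\log n)$ bits, already for $d=1$.*

We do not claim optimal dependence on $d$, $\epsilon$, or $\log n$. The regression solution is extracted by a search that takes $n^{O(d)}$ norm evaluations.

### 1.2 Preliminaries

Let $n\ge2$ and $L=1+\log_2n$. In the upper bounds, $m,d,\kappa,S$, and $1/\epsilon$ are at most $\mathrm{poly}(n)$. High probability means $1-n^{-C}$ for any desired constant $C$. As in [BBC+17], the norm is evaluated by an oracle that requests coordinates of its argument, so $\hat y(x)$ is never stored.

We write $z_1^*\ge\dots\ge z_n^*$ for the sorted magnitudes of $z$. We use the following standard fact.

**Lemma 1.6 (Ky Fan dominance [Bha97, Chapter IV]).** *If $\sum_{r\le k}y_r^*\le\sum_{r\le k}z_r^*$ for all $k$, then $\ell(y)\le\ell(z)$ for every symmetric norm $\ell$.*

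It follows that $\ell$ is monotone in the magnitudes of the coordinates, that $\phi(k)$ is nondecreasing, and that $\phi(k)/k$ is nonincreasing. Monotonicity and the triangle inequality give
$$z_r^*\,\phi(r)\le\ell(z)\le\sum_{k\in\mathcal K}z_k^*\,\phi(k),\qquad \mathcal K=\{1,2,4,\dots\}\cap[n]. \tag{1}$$
For $\lambda\ge1$ we have $\lambda h(u)\le h(\lambda u)\le\lambda^2h(u)$. Hence $h$ is superadditive, and
$$\Gamma_\ell(\kappa)\ge\kappa,\qquad \lambda\,\Gamma_\ell(\kappa)\le\Gamma_\ell(\lambda\kappa)\le\lambda^2\,\Gamma_\ell(\kappa). \tag{2}$$

**Lemma 1.7 (Huber mass of a vector).** *For nonzero $f\ge0$, $k\in[n]$, and $\kappa\ge1$,*
$$\sum_ih\!\left(\frac{\kappa\phi(k)f_i}{\ell(f)}\right)\le kL\,\Gamma_\ell(\kappa).$$

*Proof.* By (1), the $r$-th largest term is at most $h(\kappa\phi(k)/\phi(r))$. For $r\ge k$ this is at most $k\Gamma_\ell(\kappa)/r$ by definition. For $r<k$ it is at most $\kappa\phi(k)/\phi(r)\le\kappa k/r\le k\Gamma_\ell(\kappa)/r$. Now sum over $r$. ∎

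We measure information in nats, so an $S$-bit state has entropy at most $S$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## 2 Frequency Estimation in the Sliding Window Model

This section treats a single frequency vector $f$. For an integer $1\le B\le\mathrm{poly}(n)$, let
$$\theta_B(f)=\inf\Bigl\{\theta>0:\ \sum_ih(f_i/\theta)\le B\Bigr\}.$$
This is at most both $\|f\|_1/B$ and $\|f\|_2/\sqrt B$. Algorithm 1 estimates every frequency to within $3\theta_B(f)$.

> **Algorithm 1: CountSketch with counter histories**
>
> 1. Keep $O(\log n)$ independent rows of $32B$ counters. Each row has a pairwise independent assignment of items to counters and, independently, $\Theta(\log n)$-wise independent signs $s_i$. An update to $i$ adds $s_i$ to its counter.
> 2. For each precision $\theta\in\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$, give every counter a *mark*, initially $0$, and give every row a *log*.
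> 3. When a counter differs from its mark by $\theta$, append the time, the counter's index, and the old mark to the log. Then set the mark to the counter's value.
> 4. In each log, retain the latest $\Theta(B\log n)$ entries and the time of the last discarded entry.
> 5. At query time, choose in each row the smallest $\theta$ whose log has lost no entry from the window. Undo those entries to recover the marks just before the window, and subtract these marks from the current counters.
> 6. Let $\hat f_i$ be the median over the rows of $s_i$ times the resulting value of the counter of $i$.

The precision in step 5 exists, because the largest precision produces at most one entry.

**Lemma 2.1 (Logs are short).** *Fix a row and a precision $\theta$ with $\sum_ih(f_i/\theta)\le B$. With high probability, the log receives $O(B\log n)$ entries during the window.*

*Proof.* Call $i$ heavy if $f_i>\theta$ and light otherwise. For a counter and a time interval inside the window, let $g$ be the frequency vector of the updates to that counter in that interval. Signs that are $2q$-wise independent satisfy $\mathbb E(\sum_is_ic_i)^{2q}\le(2q)^q\|c\|_2^{2q}$ for every fixed $c$. Take $q=\Theta(\log n)$ and apply Markov's inequality and a union bound. With high probability, all counters and intervals satisfy
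$$\Bigl|\sum_{i\text{ light}}s_ig_i\Bigr|^2\le O(\log n)\sum_{i\text{ light}}g_i^2.$$

Set aside the first entry of each counter in the window, at most $32B$ entries in all. Every other entry ends an interval inside the window, starting just after that counter's previous entry, in which the counter moved by $\theta$. For this interval, either
$$\sum_{i\text{ heavy}}\frac{g_i}{\theta}\ge\frac12\qquad\text{or}\qquad\sum_{i\text{ light}}\frac{g_i^2}{\theta^2}=\Omega\!\left(\frac1{\log n}\right).$$
The vectors $g$ belonging to these entries are nonnegative, and their sum is at most $f$. So the two left-hand sides, summed over the entries, total at most $\sum_ih(f_i/\theta)\le B$. ∎

**Theorem 2.2 (Frequencies are estimated accurately).** *Algorithm 1 uses $O(B\log^4n)$ bits. With high probability, $\|\hat f-f\|_\infty\le3\theta_B(f)$.*

*Proof.* There are $O(\log^2n)$ logs of $O(B\log^2n)$ bits each, and they dominate the space.

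If $f=0$, then step 5 chooses $\theta=1$ and the answer is exact. Otherwise put $\theta^*=\theta_B(f)\in(0,m]$, and let $\theta$ be the least power of two that is at least $\max\{1,\theta^*\}$. By Lemma 2.1, with high probability every row uses precision at most $\theta$. After each update, a counter is within $\theta-1\le2\theta^*$ of its mark at such a precision. Thus step 5 recovers each counter of the CountSketch of $f$ to within $2\theta^*$.

At most $B$ coordinates of $f$ exceed $\theta^*$, and the squares of the others sum to at most $B(\theta^*)^2$. Fix an item $i$ and a row. The item collides with another coordinate exceeding $\theta^*$ with probability at most $1/32$. By Chebyshev's inequality, the remaining items contribute more than $\theta^*$ in magnitude with probability at most $1/32$. Hence, with high probability, every $i$ has error at most $3\theta^*$ in a majority of the rows. ∎

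## 3 Symmetric Norms of Linear Combinations

We estimate the sorted vector $(Ax)^*$ one rank at a time. Ranks between $k$ and $2k$ are read from a sample of rate about $1/(\epsilon^2k)$. An error of $\theta$ at all of these ranks changes the norm by at most $\theta\phi(k)$.

> **Algorithm 2: Universal sketch for linear combinations**
>
> Let $s$ be the least power of two with $s\ge320/\epsilon^2$. Let $K=120L$ and $B=\lceil sK^2LS\rceil$. Run $O(d\log n)$ independent copies of the following steps.
>
> 1. For each $k\in\mathcal K$, place the coordinates in a set $P_k$ pairwise independently with probability $q_k=\min\{1,s/k\}$.
> 2. For each column $c$ and each $k$, run Algorithm 1 on the updates $(i,c)$ with $i\in P_k$, using the times of the full stream. Call its estimates $\hat A^{(k)}_{ic}$.
> 3. Given $x$ and a rank $r\in[k,2k)\cap[n]$, let $Y_r$ be the $\lceil q_kr\rceil$-th largest of the values $|\sum_cx_c\hat A^{(k)}_{ic}|$ for $i\in P_k$. Let $Y_r=0$ if there are too few values.
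>
> Output $\hat y_r$, the median of $Y_r$ over the copies.

Fix $x$ and let $z=Ax$. For real $t>0$, put $z^*(t)=z^*_{\lceil t\rceil}$, with value zero for $t>n$. Define
$$y_r^-=\int_{r-1}^rz^*\bigl((1+\epsilon)t\bigr)\,dt,\qquad y_r^+=\int_{r-1}^rz^*\bigl(t/(1+\epsilon)\bigr)\,dt.$$
Both vectors are nonincreasing. By a change of variables, the partial sums of $y^-$ are at least $1/(1+\epsilon)$ times those of $z^*$. Likewise, the partial sums of $y^+$ are at most $1+\epsilon$ times those of $z^*$. Lemma 1.6 gives
$$\ell(y^-)\ge\frac{\ell(z)}{1+\epsilon},\qquad\ell(y^+)\le(1+\epsilon)\,\ell(z). \tag{3}$$

**Lemma 3.1 (Sampling preserves ranks).** *Let $r\in[k,2k)\cap[n]$. With probability at least $9/10$, the $\lceil q_kr\rceil$-th largest of the values $|z_i|$ for $i\in P_k$ lies in $[y_r^-,y_r^+]$.*

*Proof.* If $q_k=1$, the value is $z_r^*$ and the claim holds. Otherwise $r>s$ and $s\le q_kr<2s$. Put
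$$r_1=\lceil r/(1+\epsilon)\rceil-1,\qquad r_2=\lceil(1+\epsilon)(r-1)\rceil\in[(1+\epsilon/2)r,\ 2r].$$

The number of sampled coordinates among the top $r_1$ has mean at most $q_kr-\epsilon s/2$ and variance at most $4s$. By Chebyshev's inequality, it is below $q_kr$ except with probability $16/(\epsilon^2s)\le1/20$. In that case the value is at most $z^*_{r_1+1}\le y_r^+$.

If $r_2>n$, then $y_r^-=0$. Otherwise the number of sampled coordinates among the top $r_2$ has mean at least $q_kr+\epsilon s/2$ and variance at most $4s$. It is at least $q_kr$ except with probability $1/20$, and then the value is at least $z^*_{r_2}\ge y_r^-$. ∎

Let $E_k=3\sum_c|x_c|\,\theta_B(a_c|_{P_k})$. This random variable does not depend on the norm.

**Lemma 3.2 (Estimation errors are small).** *If $\Gamma_\ell(\kappa)\le S$, then $\sum_{k\in\mathcal K}10\,\phi(k)\,\mathbb E[E_k]\le\mu_\ell(x)/(2\kappa)$.*

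*Proof.* Fix $k$ and a nonzero column $a_c$. Put
$$\theta=\frac{\ell(a_c)}{K\kappa\phi(k)},\qquad H=\sum_{i\in P_k}h(A_{ic}/\theta).$$
By Lemma 1.7, $\mathbb E[H]\le(s/k)\cdot K^2\cdot kLS\le B$. Since $h(u/\lambda)\le h(u)/\lambda$ for $\lambda\ge1$, we have $\theta_B(a_c|_{P_k})\le\theta(1+H/B)$, whose expectation is at most $2\theta$. Summing over the columns gives
$$10\,\phi(k)\,\mathbb E[E_k]\le\frac{60\mu_\ell(x)}{K\kappa}=\frac{\mu_\ell(x)}{2L\kappa}.$$
There are at most $L$ values of $k$. ∎

**Proof of Theorem 1.4.** Fix $x$. For $r\in[k,2k)\cap[n]$, let $w_r=10\,\mathbb E[E_k]$. An order statistic changes by at most the largest change in any entry. So Theorem 2.2, Lemma 3.1, and Markov's inequality show that each copy satisfies
$$y_r^--w_r\le Y_r\le y_r^++w_r$$
with probability at least $3/4$. The medians satisfy these inequalities for all $r$, except with probability $n^{-Cd}$ for a constant $C$ of our choice. This event does not involve $\ell$ or $\kappa$. When it holds, monotonicity, (3), and Lemma 3.2 give
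$$|\ell(\hat y)-\ell(Ax)|\le\epsilon\,\ell(Ax)+\ell(w)\le\epsilon\,\ell(Ax)+\frac{\mu_\ell(x)}{2\kappa} \tag{4}$$
whenever $\Gamma_\ell(\kappa)\le S$.

By a union bound, (4) holds with high probability for all $x\in[-1,1]^d$ whose entries are multiples of $1/(4mS)$. Now consider a general $x$. We set $x_c=0$ for each zero column, which we recognize by storing the time of its last update. If $x$ is now zero, we output zero. Otherwise we scale to $\|x\|_\infty=1$, so that $\mu_\ell(x)\ge1$, and round toward zero to a grid point $x'$. Then $\mu_\ell(x')\le\mu_\ell(x)$. Since $\kappa\le S$ by (2), we also have
$$\ell(A(x-x'))\le\|A(x-x')\|_1\le\frac1{4S}\le\frac{\mu_\ell(x)}{4\kappa}.$$
Thus the answer for $x'$, with the scaling undone, has the required accuracy for $x$.

There are $O(d^2\log^2n)$ instances of Algorithm 1, each with $B=O(S\epsilon^{-2}\log^3n)$. The space bound follows from Theorem 2.2. ∎

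**Proof of the upper bounds in Theorems 1.3 and 1.5.** Apply Theorem 1.4 with $\kappa/\epsilon$ in place of $\kappa$ and $S=\lceil\Gamma_\ell(\kappa)/\epsilon^2\rceil$, which is allowed by (2). Under either promise, the relative error is at most $2\epsilon$. For the distance, query $x=(1,-1)$.

For regression, we may assume that $b$ and all columns of $A$ are nonzero. By the promise, the optimal cost is at least $\ell(b)/\kappa\ge1/\kappa$, and an optimal solution has entries of magnitude at most $\kappa\ell(b)\le\kappa m$. So a grid of spacing $\epsilon/(\kappa m)$ in $[-\kappa m,\kappa m]^d$ contains a $(1+\epsilon)$-approximate solution. Return the grid point of least estimated cost. In both problems, rescaling $\epsilon$ by a constant finishes the proof. ∎

## 4 Lower Bounds

### 4.1 Hiding a Needle from an Observer Who Knows the Window

Let $\Sigma$ be any finite alphabet and let $R$ divide $N$. In the *null experiment*, a deterministic algorithm with $S$ bits of memory reads independent uniform symbols in the order
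$$Z_{2N},\dots,Z_2,Z_1,\ X_1,X_2,\dots,X_N.$$
Its transitions may depend on the time. Split $X_1,\dots,X_N$ into $R$ consecutive blocks of equal length. Let $\sigma_0$ be the state after $Z_1$ and let $\sigma_J$ be the state after block $J$. Let $\xi\in\Sigma$ and $V\in[N]$ be uniform and independent of each other and of the stream.

In the *planted experiment*, one uniformly random position in each block is overwritten by $\xi$. The multiset $U$ consists of $Z_1,\dots,Z_{V+R}$ and all $X_t$ that were not overwritten. Thus $U$ contains everything except the needle in the window that starts at $Z_{V+R}$.

**Theorem 4.1 (The needle stays hidden).** *Suppose $S\le10^{-9}N/R^2$. In the planted experiment, $(\sigma_R,U,\xi)$ is within total variation distance $1/10$ of a triple whose last entry is uniform and independent of the first two.*

We first treat one withheld symbol. In the null experiment, define the multiset $T_{v,t}$ and the side information $C_t$ by
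$$T_{v,t}=\{Z_1,\dots,Z_v,X_t,\dots,X_N\},\qquad C_t=(\sigma_0,\sigma_R,X_{<t}).$$
We write $T-y$ for the multiset $T$ with one copy of $y$ removed. Let
$$\Delta_{v,t}=\mathrm{TV}\Bigl((C_t,\ T_{v,t}-X_t,\ X_t),\ (C_t,\ T_{v-1,t},\ \xi)\Bigr).$$

**Lemma 4.2 (A withheld symbol looks like an expired one).** $\displaystyle\sum_{v=1}^{2N}\sum_{t=1}^N\Delta_{v,t}^2\le12NS$.

*Proof.* Put
$$\alpha_{v,t}=I(X_t;C_t\mid T_{v,t}),\qquad\beta_{v,t}=I(Z_v;C_t\mid T_{v,t}),\qquad\gamma_{v,t}=I(Z_v;C_t\mid T_{v-1,t}).$$
Write $T=T_{v,t}$, and let $Y$ be a uniformly random element of $T$, drawn with fresh randomness. By exchangeability, $X_t$, $Z_v$, and $Y$ have the same law given $T$. So the relative entropies of $(C_t,T,X_t)$ and $(C_t,T,Z_v)$ with respect to $(C_t,T,Y)$ are $\alpha_{v,t}$ and $\beta_{v,t}$. Since $Z_v$ is independent of $T_{v-1,t}$, the relative entropy of $(C_t,T_{v-1,t},Z_v)$ with respect to $(C_t,T_{v-1,t},\xi)$ is $\gamma_{v,t}$. Apply Pinsker's inequality to each consecutive pair in the sequence
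$$(C_t,T-X_t,X_t),\quad(C_t,T-Y,Y),\quad(C_t,T-Z_v,Z_v),\quad(C_t,T_{v-1,t},\xi).$$
This gives $\Delta_{v,t}^2\le\frac32(\alpha_{v,t}+\beta_{v,t}+\gamma_{v,t})$.

Fix $v$. The prefix $X_{<t}$ is independent of $(X_t,T_{v,t})$. Given this prefix, $T_{v,t}$ and $T_{v,1}$ determine each other. Hence, by the chain rule,
$$\sum_t\alpha_{v,t}=\sum_tI(X_t;\sigma_0,\sigma_R\mid T_{v,1},X_{<t})\le2S.$$

Now fix $t$. Since $Z_v$ is independent of $(T_{0,t},Z_{<v})$, which determines $T_{v-1,t}$, we have $\gamma_{v,t}\le I(Z_v;C_t\mid T_{0,t},Z_{<v})$. Therefore
$$I(T_{0,t};C_t)+\sum_v\gamma_{v,t}\le I(T_{0,t},Z;C_t)=I(T_{0,t},Z;\sigma_0,\sigma_R\mid X_{<t})\le2S. \tag{5}$$
The pairs $(Z_v,T_{v,t})$ and $(Z_v,T_{v-1,t})$ determine each other, so
$$\beta_{v,t}=\gamma_{v,t}+I(T_{v-1,t};C_t)-I(T_{v,t};C_t).$$
The differences telescope over $v$, much as in the entropy method for random walks [KV83]. Together with (5), this gives $\sum_v\beta_{v,t}\le2S$.

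The double sums of $\alpha$, $\beta$, and $\gamma$ are thus at most $4NS$, $2NS$, and $2NS$. ∎

One withheld symbol costs about $\sqrt{S/N}$, so we expect $R$ of them to cost $R\sqrt{S/N}$. However, Lemma 4.2 is an average under the null experiment, and earlier copies of the needle change the distribution of the state. We handle this by planting only while the accumulated cost is small.

**Proof of Theorem 4.1.** Let $\omega=SR^2/N$.

*The cost of a block.* Fix $J$ and values of $\sigma_0$, $\sigma_{J-1}$, and $\xi$. Draw $Z$ conditioned on $\sigma_0$, draw $V$, and run the algorithm from $\sigma_{J-1}$ on fresh blocks $J,\dots,R$. Compare two ways of doing so.

- **(a)** Plant $\xi$ in block $J$ only. Let $U'$ consist of $Z_1,\dots,Z_{V+J}$ and the symbols of blocks $J,\dots,R$ that were not overwritten.
- **(b)** Plant nothing. Let $U'$ consist of $Z_1,\dots,Z_{V+J-1}$ and all symbols of blocks $J,\dots,R$.

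Let $\tau_J$ be the total variation distance between the two laws of $(\sigma_R,U')$. Let $\delta_J$ be the relative entropy of the law of $\sigma_J$ in (a) with respect to its law in (b). Both are functions of $(\sigma_0,\sigma_{J-1},\xi)$. We call $\tau_J+\delta_J$ the *cost* of block $J$.

*The expected cost in the null experiment.* Planting an independent uniform symbol at position $t$ is the same as keeping $X_t$ and calling it $\xi$. By convexity of relative entropy and independence of the symbols,
$$\mathbb E[\delta_J]\le\frac RN\sum_{t\in\text{block }J}I(X_t;\sigma_J\mid\sigma_{J-1})\le\frac{RS}N.$$

Next, $\mathbb E[\tau_J]$ is the distance between the joint laws of $(\sigma_0,\sigma_{J-1},\xi,\sigma_R,U')$ in (a) and (b). Fix $V$ and the planted position $t$. The two tuples are then the same function of the two triples that define $\Delta_{V+J,t}$. Indeed, $C_t$ determines $\sigma_{J-1}$ and the symbols of block $J$ before $t$, and adding those symbols to the multiset gives $U'$. By convexity, Cauchy–Schwarz over the $N^2$ terms, and Lemma 4.2,
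$$\sum_J\mathbb E[\tau_J]\le\frac R{N^2}\sum_J\ \sum_{t\in\text{block }J}\ \sum_{v=J+1}^{J+N}\Delta_{v,t}\le\sqrt{12\omega}.$$
So the expected total cost in the null experiment is at most $\omega+\sqrt{12\omega}$.

*Stopping.* Let $\eta=1/200$. In the *stopped experiment*, we plant in block $J$ if and only if the costs of blocks $1,\dots,J$ sum to at most $\eta$. This is known before block $J$ is read, and the planted blocks form a prefix.

By the chain rule, the relative entropy of $(\xi,\sigma_0,\dots,\sigma_R)$ in the stopped experiment with respect to the null experiment is the expected sum of $\delta_J$ over the planted blocks. This is at most $\eta$. The total cost is a function of that tuple. By Markov's and Pinsker's inequalities, the stopped experiment therefore leaves some block unplanted with probability at most
$$\frac{\omega+\sqrt{12\omega}}{\eta}+\sqrt{\eta/2}. \tag{6}$$

*Hybrids.* In hybrid $J$, follow the stopped experiment through block $J$ and plant nothing afterward. If $\rho$ blocks were planted, let $U$ consist of $Z_1,\dots,Z_{V+\rho}$ and all $X_t$ that were not overwritten. Output $(\sigma_R,U,\xi)$. In hybrid $0$, the symbol $\xi$ is independent of $(\sigma_R,U)$. Hybrid $R$ is within distance (6) of the planted experiment.

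To compare hybrids $J-1$ and $J$, condition on $\xi$, on $\sigma_0$, and on the contents and planted positions of the blocks before $J$. This history has the same law in both hybrids as in the stopped experiment. Given the history, $V$ is uniform and $Z$ has its law conditioned on $\sigma_0$ alone.

If the rule does not plant in block $J$, the two outputs have the same conditional law. If it does, then all earlier blocks were planted. The outputs then arise from (b) and (a) by adding the same fixed multiset to $U'$, so their conditional distance is $\tau_J$.

Summing over $J$, the distance between hybrids $0$ and $R$ is at most the expected sum of $\tau_J$ over the planted blocks of the stopped experiment. This is at most $\eta$. For $\omega\le10^{-9}$, the sum of $\eta$ and (6) is less than $1/10$. ∎

### 4.2 Distances and Regression

**Proof of the lower bounds in Theorems 1.3 and 1.5.**

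*Parameters.* Choose $k\le j\le n-1$ such that $u=\kappa\phi(k)/\phi(j)$ satisfies $(j/k)h(u)\ge\Gamma_\ell(\kappa)/2$. This is possible because replacing an index equal to $n$ by $n-1$ loses at most a factor of two. Put
$$n'=\lfloor j/k\rfloor,\qquad\lambda=u+L,\qquad R=2\lceil2\cdot10^6\lambda/u\rceil,\qquad N=R\lfloor n'\lambda/R\rfloor,\qquad D=R\phi(k).$$
Since $u^2/(u+L)\ge h(u)/(2L)$, we have $n'\lambda/R^2=\Omega(\Gamma_\ell(\kappa)/L)$. If $n'\lambda<R$, the claimed bound is a constant and there is nothing to prove. Otherwise $N\ge n'\lambda/2$, and it suffices to show that more than $10^{-9}N/R^2$ bits are needed.

*The stream.* Let $\chi_1,\dots,\chi_{n'}$ be the indicator vectors of disjoint $k$-element subsets of $[n-1]$. Take $\Sigma=[n']\times\{+1,-1\}$. The symbol $(i,+1)$ stands for $k$ updates that add $\chi_i$ to $f$. Its *opposite* $(i,-1)$ adds $\chi_i$ to $g$. Run the algorithm on the planted experiment, with needle $\xi=(i,s)$.

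An observer receives $\sigma_R$, $U$, and $i$, and tries to guess the sign $s$. The size of $U$ reveals $v=V+R\le2N$. The observer continues the stream with:

1. the opposite of every symbol of $U$;
2. $2N-v$ pairs of opposite symbols, cycling through $[n']$;
3. a final batch of $E$ updates, specified below, where $E$ is a fixed number.

Set $W=k(6N-R)+E$. This length does not depend on $v$, and the final window starts exactly at $Z_v$. Apart from the final batch, the window contributes
$$w+\mathbf 1[s=+1]\,R\chi_i\ \text{ to }f,\qquad w+\mathbf 1[s=-1]\,R\chi_i\ \text{ to }g,$$
for a common vector $w\ge0$ supported on at most $j$ coordinates of $[n-1]$.

Each element of $[n']$ occurs at most $3\lambda$ times in expectation among the $3N$ random symbols drawn before planting. By a Chernoff bound, it occurs more than $18\lambda$ times with probability at most $2^{-18\lambda}$. Step 2 adds at most $2\lambda+1$ to each entry of $w$. So with probability at least $0.99$,
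$$\ell(w)\le21\lambda\,\phi(j)=\frac{21\lambda\kappa\,\phi(k)}u\le10^{-5}\kappa D. \tag{7}$$
We show that under (7), the promise holds and any correct answer reveals $s$.

*Distance.* The final batch adds $\frac32R\chi_i$ to $f$. Then $\ell(f-g)$ is $5D/2$ if $s=+1$ and $D/2$ if $s=-1$. An estimate within a factor $2$ distinguishes these values. The promise holds because
$$\ell(f)+\ell(g)\le2\ell(w)+5D/2\le\kappa D/2.$$

*Regression.* The task is to minimize $\ell(xg-f)$. Let $M=\lfloor\kappa/1000\rfloor\ge\kappa/2000$ and $r=\lceil D/100\rceil\le D/50$. The final batch adds $MR\chi_i$ to both vectors and adds $re_n$ to $f$. Thus
$$xg-f=(x-1)g-sR\chi_i-re_n.$$
For $x-1=s/(M+\mathbf 1[s=-1])$, this vector equals $(x-1)w-re_n$. Its norm is at most $\ell(w)/M+r\le D/25$. If instead $s(x-1)\le0$, then every residual entry on the support of $\chi_i$ has magnitude at least $R$, so the cost is at least $D$. Hence every $2$-approximate solution has $\operatorname{sign}(x-1)=s$.

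To check the promise, let $y=x_1f+x_2g$. Its last coordinate gives $\ell(y)\ge|x_1|r$. The triangle inequality gives $|x_2|\ell(g)\le\ell(y)+|x_1|\ell(f)$. So the $\ell$-condition number is at most
$$1+\frac{2\ell(f)}r\le1+200\,(10^{-5}\kappa+10^{-3}\kappa+1.02)\le\kappa.$$

*Conclusion.* In either problem, the observer guesses $s$ with probability at least $0.99\cdot\frac23=0.66$. Fix the algorithm's random bits so that this remains true. If it used at most $10^{-9}N/R^2$ bits, Theorem 4.1 would bound the success probability by $1/2+1/10$, a contradiction.

Finally, $kN\le n\lambda$ and $E=O(\kappa Rk)=O(\lambda k\phi(j)/\phi(k))=O(n\lambda)$. Since $u\le\kappa$, both $W$ and the stream length are $O(n(\kappa+\log n))$. ∎

## 5 Applications

We now evaluate $\Gamma_\ell$ for specific norms. By Theorems 1.3 and 1.5, each value applies to both distance estimation and regression. We write $(r,j)$ for the pair of indices in Definition 1.2.

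**$L_p$ norms.** Here $\phi(j)=j^{1/p}$, so a pair with ratio $t=j/r$ contributes $\min\{\kappa t^{1-1/p},\ \kappa^2t^{1-2/p}\}$. For $p\ge2$, both terms are nondecreasing in $t$, and $t=n$ is optimal. For $p\le2$, the second term is nonincreasing and the two meet at $t=\kappa^p$. So $t=\min\{n,\lfloor\kappa^p\rfloor\}$ is optimal up to a factor of two.

**Corollary 5.1.** *For $1\le p\le2$, $\Gamma_{L_p}(\kappa)=\Theta(\min\{\kappa^p,\kappa n^{1-1/p}\})$. For $2\le p\le\infty$, $\Gamma_{L_p}(\kappa)=\min\{\kappa^2n^{1-2/p},\kappa n^{1-1/p}\}$.*

**Top-$k$ norms.** Since $h(u)\le u$ and $\phi(j)/j$ is nonincreasing, every symmetric norm satisfies
$$\Gamma_\ell(\kappa)\le\kappa n/\phi(n). \tag{8}$$
The top-$k$ norm $z_1^*+\dots+z_k^*$ has $\phi(j)=\min\{j,k\}$, and the pair $(k,n)$ attains (8).

**Corollary 5.2.** *For the top-$k$ norm, $\Gamma_\ell(\kappa)=\kappa n/k$.*

**$Q'$-norms and Orlicz norms.** If $j/r\le C(\phi(j)/\phi(r))^2$ for all $r\le j$, then $h(u)\le u^2$ gives $\Gamma_\ell(\kappa)\le C\kappa^2$.

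A $Q'$-norm is the dual of a norm $x\mapsto\Phi(x^2)^{1/2}$ with $\Phi$ symmetric. It has $\phi(j)=j/\sqrt{\Phi(e_1+\dots+e_j)}$, so the condition holds with $C=1$. The Orlicz norms considered in [BWZ21] satisfy $G(y)/G(x)\le C_G(y/x)^2$ for $0<x<y$. For them $\phi(j)$ is proportional to $1/G^{-1}(1/j)$, so the condition holds with $C=C_G$.

The $k$-support norm is the $Q'$-norm for which $\Phi$ is the top-$k$ norm. Here (8) equals $\kappa\sqrt k$, and the pair $(1,j)$ with $j=\min\{k,\lfloor\kappa^2\rfloor\}$ contributes $\kappa\sqrt j$.

**Corollary 5.3.** *Every $Q'$-norm has $\kappa\le\Gamma_\ell(\kappa)\le\kappa^2$. Every Orlicz norm as above has $\kappa\le\Gamma_\ell(\kappa)\le C_G\kappa^2$. For the $k$-support norm, $\Gamma_\ell(\kappa)=\Theta(\min\{\kappa^2,\kappa\sqrt k\})$.*

## References

[AMOP08] A. Andoni, A. McGregor, K. Onak, R. Panigrahy. Better bounds for frequency moments in random-order streams. Preprint, 2008.

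[BBC+17] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, L. F. Yang. Streaming symmetric norms via measure concentration. STOC 2017. arXiv:1511.01111.

[BGL+18] V. Braverman, E. Grigorescu, H. Lang, D. P. Woodruff, S. Zhou. Nearly optimal distinct elements and heavy hitters on sliding windows. APPROX 2018. arXiv:1805.00212.

[BGL+24] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. STOC 2024.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[BO07] V. Braverman, R. Ostrovsky. Smooth histograms for sliding windows. FOCS 2007.

[BWZ21] V. Braverman, V. Wei, S. Zhou. Symmetric norm estimation and regression on sliding windows. arXiv:2109.01635, 2021.

[CCF04] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 2004.

[DGIM02] M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 2002.

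[FSW25] S. Feng, W. Swartworth, D. P. Woodruff. Tight bounds for heavy-hitters and moment estimation in the sliding window model. arXiv:2504.21175, 2025.

[IW05] P. Indyk, D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[JW18] R. Jayaram, D. P. Woodruff. Data streams with bounded deletions. PODS 2018. arXiv:1803.08777.

[KR19] R. Krauthgamer, D. Reitblat. Almost-smooth histograms and sliding-window graph algorithms. arXiv:1904.07957, 2019.

[KV83] V. A. Kaimanovich, A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 1983.

[LZ23] S. Lovett, J. Zhang. Streaming lower bounds and asymmetric set-disjointness. FOCS 2023.

[WLY+15] Z. Wei, G. Luo, K. Yi, X. Du, J.-R. Wen. Persistent data sketching. SIGMOD 2015.

[WZ21] D. P. Woodruff, S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. FOCS 2021. arXiv:2011.07471.

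## Appendix A: Relation to Concentration and Histograms

**Lemma A.1 (No cancellation).** *The quantities $\Gamma_\ell(1)$ and $\mathrm{mmc}(\ell)^2$ are within a factor $O(L)$ of each other.*

*Proof.* Fix $j$ and let $\beta=\max_{k\le j}\phi(k)/\sqrt k$. The maximum of $\ell$ on the unit sphere of $\mathbb R^j$ is at least $\beta$. It is at most $\beta\sqrt{2L}$ by (1), Cauchy–Schwarz, and the inequality $\sum_{k\in\mathcal K}k(z_k^*)^2\le2\|z\|_2^2$.

The flat median lemma [BBC+17, Lemma 3.12] states that the median lies between $\Omega(\phi(j)/\sqrt j)$ and $O(\sqrt L\,\phi(j)/\sqrt j)$. So the squared ratio of maximum to median is within a factor $O(L)$ of
$$\frac{\beta^2j}{\phi(j)^2}=\max_{k\le j}\frac jk\,h\!\left(\frac{\phi(k)}{\phi(j)}\right).$$
Now maximize over $j$. ∎

Let $T_\ell(\lambda)$ be the largest number of nonnegative vectors of norm one whose sum has norm at most $\lambda$. This counts the pieces a histogram may have to keep apart if it can ignore only a $1/\lambda$ fraction of the norm. For example, $T_{L_p}(\lambda)=\lfloor\lambda^p\rfloor$ when $\lambda^p\le n$. The relation between histogram parameters and $\mathrm{mmc}$ is left unclear in [BWZ21]. Together with Lemma A.1, the case $\kappa=1$ below gives such a relation for $T_\ell$.

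**Lemma A.2 (Counting pieces).** *For every $\kappa\ge1$,*
$$\frac14\,\Gamma_\ell(\kappa)\le\sup_{\lambda\ge\kappa}\left(\frac\kappa\lambda\right)^2T_\ell(\lambda)\le L^4\,\Gamma_\ell(\kappa).$$

*Proof.* Let $(k,j)$ attain $\Gamma_\ell(\kappa)$, and put $u=\kappa\phi(k)/\phi(j)$. Take $\lfloor j/k\rfloor$ disjoint indicator vectors of size $k$, each scaled to norm one. If $u\ge1$, use $\lfloor u\rfloor$ copies of each and $\lambda=\kappa$. If $u<1$, use one copy of each and $\lambda=\kappa/u$. This proves the first inequality.

For the second, take $T$ nonnegative unit vectors whose sum $F$ has norm at most $\lambda$. By (1), each of them has, for some $k\in\mathcal K$, at least $k$ entries that are at least $1/(L\phi(k))$. At least $T/L$ of the vectors share the same $k$. By superadditivity of $h$, Lemma 1.7, and (2),
$$\frac{kT}L\le\sum_ih\bigl(L\phi(k)F_i\bigr)\le kL^3\,\Gamma_\ell(\lambda)\le kL^3\left(\frac\lambda\kappa\right)^2\Gamma_\ell(\kappa).$$
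Rearranging gives the claim. ∎
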